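\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CB}{\mathcal{CB}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\step}[1]{\bigskip\noindent{\em #1}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{center}
{\bf\LARGE On recovering probability and time\\[4pt] from causal betweenness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.7cm}

\begin{center}
{\bf Abstract}
\end{center}
{\small
We prove that Reichenbach's causal betweenness, taken as an abstract
ternary relation on a union of atomless $\sigma$-algebras, determines
the probabilities of the events and of their pairwise intersections.
For a nondegenerate Markov process, it determines which events are
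simultaneous, the order of time up to reversal, and the law of the
process. By contrast, the causal betweenness on finitely many events of
Brownian motion restricts neither their order in time nor their
probabilities.}

\vspace{0.3cm}

\section{Introduction}

We work in arbitrary probability spaces and identify events that differ
by a set of probability zero. The intersection of events $A$ and $B$ is
written $AB$ and the complement of $A$ is written $\overline{A}$. An
event is {\em nontrivial\/} if its probability is neither $0$ nor $1$.
A $\sigma$-algebra of events is {\em atomless\/} if each of its members
of positive probability contains a member of smaller positive
probability.

In the theory of Reichenbach (1956, p.~190), $B$ is {\em causally
between\/} $A$ and $C$ when
\begin{gather}
\Prob(AC)>\Prob(A)\Prob(C),\label{cb1}\\
\Prob(C|B)>\Prob(C|A),\qquad \Prob(A|B)>\Prob(A|C),\label{cb2}\\
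\Prob(AC|B)=\Prob(A|B)\Prob(C|B),\label{cb3}\\
\Prob(B-A)>0,\qquad \Prob(B-C)>0.\label{cb4}
\end{gather}
For a set $X$ of events, $\CB(X)$ consists of the triples $(A,B,C)$ of
members of $X$ that satisfy (\ref{cb1}) -- (\ref{cb4}). An {\em
isomorphism\/} of $\CB(X)$ onto $\CB(X')$ is a bijection
$\varphi:X\rightarrow X'$ such that $(A,B,C)\in\CB(X)$ if and only if
$(\varphi(A),\varphi(B),\varphi(C))\in\CB(X')$. The sets $X$ and $X'$
may come from different spaces; we write $\Prob$ for both measures.\\

Reichenbach introduced this relation as part of his reduction of time
order to causal order (Reichenbach 1956, p.~24). The question is how
much it can tell us about time. For finite sets of events, the work of
Chv\'atal and Wu (2012) gives a discouraging answer. A ternary relation
$\B$ is a {\em betweenness\/} if its triples have distinct entries, it
is closed under reversal of triples, and it assigns at most one middle
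to each set of three points. The directed graph $G(\B)$ has an edge from
$\{A,B\}$ to $\{A,C\}$ for each $(A,B,C)$ in $\B$. Chv\'atal and Wu
proved that a finite relation $\B$ is an {\em abstract causal
betweenness\/}, meaning that it is isomorphic to some $\CB(X)$, if and
only if it is a betweenness and $G(\B)$ is acyclic. Some of these
relations agree with no arrangement of the events on a time line, as
Reichenbach (1956, p.~192) knew. Finite patterns of his other ternary
relation, the conjunctive fork, were characterized by Chv\'atal,
Mat\'u\v{s}, and Zw\'ol\v{s} (2016).

One might blame these difficulties on artificial probability spaces. Our
Theorem~\ref{thm3} shows that Brownian motion has all of them: it
realizes every finite abstract causal betweenness at any prescribed
distinct times and with any prescribed probabilities. The same pattern
therefore occurs in every time order.\\

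Our main result is that the relation as a whole is nevertheless rigid.
By a {\em block\/} of a set $X$ of nontrivial events, we mean an
atomless $\sigma$-algebra whose nontrivial members all belong to $X$. We
call $X$ {\em divisible\/} if each of its members belongs to a block.
For instance, if $(\xi_t)$ is any family of real random variables with
continuous distribution functions, then the nontrivial events
$\{\xi_t\in J\}$, with $J$ a Borel set, form a divisible set. Blocks may
overlap and depend on each other in any way, and $X$ need not be closed
under intersection. Our Theorem~\ref{thm1} says that, for divisible $X$,
the abstract relation $\CB(X)$ determines all the numbers $\Prob(A)$ and
$\Prob(AB)$.

The closest earlier result that we know is due to Chen, Rubin, and
Vitale (1997): an atomless probability measure on a given
$\sigma$-algebra is determined by its pairs of independent events. There
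the Boolean operations are known in advance. Here they have to be
recovered, and so do the blocks themselves.\\

A family $(\xi_t)_{t\in T}$ of random variables, with values in
arbitrary measurable spaces and with $T$ totally ordered, is a {\em
Markov process\/} if, for each $s$, the families $(\xi_r)_{r<s}$ and
$(\xi_t)_{t>s}$ are conditionally independent given $\xi_s$. Let $\F_t$
denote the $\sigma$-algebra generated by $\xi_t$. The nontrivial members
of the various $\F_t$ are the {\em instantaneous events\/} of the
family. We call the process {\em nondegenerate\/} if every $\F_t$ is
atomless and, whenever $s\ne t$, the $\sigma$-algebras $\F_s$ and $\F_t$
are not independent and have no nontrivial event in common. Each
instantaneous event $A$ then has a unique time $t(A)$. Brownian motion
on $(0,\infty)$ is an example.

Our Theorem~\ref{thm2} says that Reichenbach's reduction of time order
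succeeds for every nondegenerate Markov process: isomorphisms of causal
betweenness preserve simultaneity, preserve or reverse time order, and
preserve the whole law. This is the sense in which causal structure
determines geometry in the theorems of Zeeman (1964) and Malament
(1977); we do not claim a first-order definition of time order. That the
Markov property can single out an order of the instants up to reversal
is a familiar idea (see, for instance, List and Pivato (2021)). To apply
it, one must already know the instants and the probabilities, and these
are what Theorem~\ref{thm1} supplies. Our Corollary~\ref{cor2} treats
Gaussian families, for which no Markov property is needed.

\section{Results}

\begin{thm}\label{thm1}
If $X$ and $X'$ are divisible sets of events, then every isomorphism
$\varphi$ of $\CB(X)$ onto $\CB(X')$ satisfies
\[
\Prob(\varphi(A))=\Prob(A)\quad\mbox{and}\quad
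\Prob(\varphi(A)\varphi(B))=\Prob(AB)
\]
for all $A,B$ in $X$. Moreover, $\varphi$ maps each block of $X$ onto a
block of $X'$ and preserves the Boolean operations in it.
\end{thm}

\noindent
(In the last sentence, $\varphi$ is understood to send the two trivial
events to their counterparts.)

\begin{cor}\label{cor1}
The isomorphisms between the causal betweennesses on all nontrivial
events of two atomless probability spaces are precisely the
measure-preserving isomorphisms between their algebras of events.
\end{cor}

\begin{thm}\label{thm2}
Let $X$ and $X'$ be the sets of instantaneous events of nondegenerate
Markov processes with time sets $T$ and $T'$. For every isomorphism
$\varphi$ of $\CB(X)$ onto $\CB(X')$, there is an increasing or
decreasing bijection $\theta:T\rightarrow T'$ such that
\[
t(\varphi(A))=\theta(t(A))\quad\mbox{for all $A$ in $X$.}
\]
Furthermore,
$\Prob(\varphi(A_1)\cdots\varphi(A_n))=\Prob(A_1\cdots A_n)$ for all $n$
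and all $A_1,\ldots,A_n$ in $X$.
\end{thm}

\begin{cor}\label{cor2}
Let $(\xi_t)_{t\in T}$ and $(\xi'_u)_{u\in T'}$ be jointly Gaussian
families of standard normal variables, indexed by arbitrary sets, in
which no two members have correlation $\pm1$. The causal betweennesses
on their instantaneous events are isomorphic if and only if there are a
bijection $\theta:T\rightarrow T'$ and signs $\sigma_t$ such that
$(\sigma_t\xi'_{\theta(t)})_{t\in T}$ and $(\xi_t)_{t\in T}$ have the
same law.
\end{cor}

\noindent
In particular, when the correlations are $e^{-d(s,t)}$ for a metric $d$,
causal betweenness determines $d$. For the stationary
Ornstein--Uhlenbeck process, it thus determines ratios of durations as
well as order.

\begin{thm}\label{thm3}
Let $(W_t)$ be standard Brownian motion, let $\B$ be an abstract causal
betweenness on $\{1,\ldots,m\}$, let $t_1,\ldots,t_m$ be distinct
positive numbers, and let $p_1,\ldots,p_m\in(0,1)$. Then there are Borel
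sets $J_i$ such that the events $A_i=\{W_{t_i}\in J_i\}$ have
$\Prob(A_i)=p_i$ and such that $A_j$ is causally between $A_i$ and $A_k$
precisely when $(i,j,k)\in\B$.
\end{thm}

Three examples mark the limits of Theorems~\ref{thm1} and~\ref{thm2}.

First, Theorem~\ref{thm1} does not extend to intersections of three
events. Let $\xi_1,\xi_2$ be independent and uniform on $[0,1]$, and let
$\xi_3$ be either a third independent uniform variable or $\xi_1+\xi_2$
modulo $1$. In both cases each causal triple lies in a single $\F_t$,
and so the two causal betweennesses are isomorphic.

Second, both sets have to be divisible. The map $A\mapsto A\times A$
into the product of a space with itself is an isomorphism of causal
betweenness onto its image, and it squares all probabilities.

Third, Theorem~\ref{thm2} fails in the presence of atoms. In the
stationary symmetric Markov chain with states $0,1$ and real time, a
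causal triple consists of three occurrences of the same state in
temporal order or its reverse. Reversing time for state $1$ alone is an
automorphism that destroys simultaneity.

\section{Proofs}

We begin with notation and a tool. Inside a covariance, an event stands
for its indicator function. For events of positive probability, write
\[
\lambda(A,B)=\frac{\Prob(AB)}{\Prob(A)\Prob(B)}.
\]
Conditions (\ref{cb1}) and (\ref{cb2}) amount to
\begin{equation}\label{lam}
\min\{\lambda(A,B),\lambda(B,C)\}>\lambda(A,C)>1,
\end{equation}
and in their presence (\ref{cb3}) amounts to $\Prob(A|BC)=\Prob(A|B)$.
As Chv\'atal and Wu observed, $\lambda$ decreases along the edges of
$G(\CB(X))$.

The {\em cells\/} of a finite set of events are the intersections formed
by taking each of the events or its complement. Two events are {\em
nested\/} if one contains the other. They are {\em linked\/} if they are
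positively correlated and not nested. All four cells of a linked pair
have positive probability.

We use Lyapunov's convexity theorem in the following standard form
(Dvoretzky, Wald, and Wolfowitz 1951).
\begin{quote}
(L)\; Let $\F$ be an atomless $\sigma$-algebra and let
$\mu_1,\ldots,\mu_n$ be finite measures on $\F$, absolutely continuous
with respect to $\Prob$. For every $\F$-measurable $w$ with
$0\le w\le1$, some $D$ in $\F$ has $\mu_i(D)=\int w\,d\mu_i$ for all
$i$.
\end{quote}
By (L), any member of $\F$ can be halved with respect to all the $\mu_i$
at once. Repeated halving produces the binary digits of an
$\F$-measurable variable $U$ that is uniform on $[0,1]$ under each
nonzero $\mu_i$, normalized. In particular, let $S$ be any finite set of
events, not necessarily in $\F$. Using the measures $D\mapsto\Prob(DK)$,
with $K$ a cell of $S$, we get a uniform $\F$-measurable $U$ that is
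independent of the algebra generated by $S$. We call $U$ a {\em noise
over $S$}. It gives us two constructions.\\

{\em Samples.} Let $w$ be an $\F$-measurable function with finitely many
values, all in $[0,1]$, and let $U$ be a noise over $S$ and the level
sets of $w$. We call $D=\{U<w\}$ a {\em sample of $w$ over $S$}. It
belongs to $\F$ and $\Prob(DK)=\Exp(w\one_K)$ for every cell $K$ of $S$.
If $0<w<1$, then $D$ is nontrivial, and it is linked with a nontrivial
$A$ in $S$ if and only if $\cov(w,A)>0$.\\

{\em Triads.} Let $B$ be a nontrivial member of $\F$ and let $U$ be a
noise over $S\cup\{B\}$. We call the three symmetric differences
\[
B_i=B\,\triangle\,\{(i-1)/3\le U<i/3\}\qquad(i=1,2,3)
\]
a {\em triad of $B$ over $S$}. Each $B_i$ has the same joint
distribution with $S\cup\{B\}$ as a sample of $(1+\one_B)/3$. Hence it
is linked with $B$ and with precisely those members of $S$ that are
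positively correlated with $B$. In addition,
\begin{equation}\label{triad}
\one_{B_1}+\one_{B_2}+\one_{B_3}=1+\one_B,
\end{equation}
and so any event, in $S$ or not, that is positively correlated with
$B_1,B_2,B_3$ is positively correlated with $B$. Triads of members of a
divisible set will always be taken in a block.

\bigskip

\noindent{\bf Proof of Theorem~\ref{thm1}.}
We write $A'$ for $\varphi(A)$. Every member of $X'$ can be written in
this way, and whatever we prove about $\varphi$ holds for
$\varphi^{-1}$ as well. Steps 1 -- 3 recover inclusion in a block. Steps
4 -- 6 show that $\varphi$ cannot increase the probability of an event,
and so by symmetry preserves it. Steps 7 and 8 deal with intersections.

\step{Step 1: $A,B$ are linked if and only if $A',B'$ are linked.}

It suffices to show that members $A,B$ of $X$ are linked if and only if
$(A,B,C)\in\CB(X)$ for some $C$. Given such a $C$, we have
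$\lambda(A,B)>1$ by (\ref{lam}) and $B\not\subseteq A$ by (\ref{cb4}).
If $A\subseteq B$, then (\ref{cb3}) gives $\lambda(A,C)=\lambda(B,C)$,
contrary to (\ref{lam}).

Conversely, let $A,B$ be linked and let $C$ be a member of a triad of
$B$ over $\{A\}$. Then (\ref{cb1}) and (\ref{cb4}) hold, and
\[
\Prob(C|AB)=\Prob(C|B)=\tfrac23>\tfrac13(1+\Prob(B|A))=\Prob(C|A).
\]
Finally, $\Prob(A|C)$ lies strictly between $\Prob(A|\overline{B})$ and
the larger number $\Prob(A|B)$. So (\ref{cb2}) and (\ref{cb3}) hold.

\step{Step 2: Two facts about signs of covariances.}
\begin{enumerate}
\item[(a)] If $A,B\in X$ and $\cov(A,B)>0$, then $\cov(A',B')\ge0$.
\item[(b)] Let $A$ be a nontrivial member of a block $\F$ of $X$, let
$A_1',A_2',A_3'$ be a triad of $A'$, and let $w$ be an $\F$-measurable
function with finitely many values. If $\cov(w,A_i)>0$ for $i=1,2,3$,
then $\cov(w,A)>0$.
\end{enumerate}

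Suppose that (a) fails. Let $N_1',N_2',N_3'$ be a triad of the
complement of $B'$ over $\{A'\}$. These events are linked with $A'$, and
so $N_1,N_2,N_3$ are linked with $A$. Hence a member $D$ of a triad of
$A$ over $\{B,N_1,N_2,N_3\}$ is linked with all four of these events.
Then $D'$ is positively correlated with $B',N_1',N_2',N_3'$. This is
impossible, since their indicators add up to the constant $2$ by
(\ref{triad}).

Suppose that (b) fails. Subtracting a small positive multiple of
$\one_A$ from $w$, we may assume that $\cov(w,A)<0$. After an increasing
affine change, we may also assume that $0<w<1$. A sample $D$ of $w$ over
$\{A,A_1,A_2,A_3\}$ is linked with every $A_i$, and so $D'$ is linked
with every $A_i'$. Thus $\cov(D',A')>0$ while $\cov(D,A)<0$, which
contradicts (a) for $\varphi^{-1}$.\\

In Steps 3 -- 7, we fix a block $\F$ of $X$. Events that we choose are
nontrivial members of $\F$, except for triads in $X'$ and their
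preimages.

\step{Step 3: On $\F$, the map $\varphi$ either preserves all inclusions
or reverses all of them.}

First we show that distinct $A,B$ are nested if and only if $A',B'$ are.
If $A',B'$ are nested, then they are positively correlated, and so the
members $A_i'$ of a triad of $A'$ over $\{B'\}$ are linked with $B'$.
Now (b) with $w=\one_B$ gives $\cov(A,B)>0$. Since $A,B$ are not linked,
they are nested.

Conversely, suppose that $B\subset A$ and that $A',B'$ are not nested.
They are not linked either, and so $\cov(A',B')\le0$. Take a triad
$B_1,B_2,B_3$ of $B$ over $\{A\}$; each $B_j'$ is linked with $A'$. Then
take a triad $A_1',A_2',A_3'$ of $A'$ over $\{B',B_1',B_2',B_3'\}$. By
Step~1, each $A_i$ is linked with $A,B_1,B_2,B_3$ and is not linked with
$B$. By (\ref{triad}), it is positively correlated with $B$, and so it
is nested with $B$. Since $A_i\not\subseteq A$, we have
$B\subseteq A_i$. But then $w=\one_B/\Prob(B)-\one_A/\Prob(A)$ satisfies
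\[
\cov(w,A_i)=1-\Prob(A_i|A)>0,\qquad \cov(w,A)=0,
\]
contrary to (b).

The rest is the forcing argument familiar from transitive orientations
of graphs (Gallai 1967). Say that two strict inclusions {\em agree\/} if
$\varphi$ preserves both or reverses both. If $B,C$ are not nested, then
inclusions $A\subset B$ and $A\subset C$ agree, for otherwise $B',C'$
would be nested. If $B,C$ are nested, then the two inclusions still
agree, because a sample of $(1+\one_A)/2$ over $\{B,C\}$ strictly
contains $A$ and is nested with neither $B$ nor $C$. Similarly, with a
sample of $\one_A/2$, any two inclusions $B\subset A$ and $C\subset A$
agree. Since $\F$ is atomless, any two events $B,C$ are joined by strict
inclusions of the form
\begin{equation}\label{zigzag}
B\supset B_0\subset D\supset C_0\subset C.
\end{equation}
So all strict inclusions agree.

\step{Step 4: If $A,B$ are linked, $C,D$ are linked, and
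$\lambda(A,B)>\lambda(C,D)$, then $\lambda(A',B')>\lambda(C',D')$.}

We shall find a directed path from $\{A,B\}$ to $\{C,D\}$ in
$G(\CB(X))$. This suffices, since $\varphi$ maps it to a directed path
in $G(\CB(X'))$. We begin with a local claim.
\begin{quote}
For every positive $\kappa$ there is a positive $\varepsilon$ with the
following property. Let $B$ and $C$ be linked with $A$, let all four
cells of $\{A,B\}$ have probability at least $\kappa$, and let
$\Prob(B\triangle C)\le\varepsilon$ and $\Prob(A|B)>\Prob(A|C)$. Then
$(A,B,M)$ and $(A,M,C)$ belong to $\CB(X)$ for some $M$.
\end{quote}
Put $\beta=\Prob(A|B)$ and $\gamma=\Prob(A|C)$, so that
$\kappa\le\Prob(A)<\gamma<\beta\le1-\kappa$. Write
$\pi(w)=\Exp(w\one_A)/\Exp(w)$. The constants implicit in
$O(\varepsilon)$ will depend on $\kappa$ only. The function
\[
w_0=\one_{BC}+x\one_{ABC},\qquad\mbox{where}\quad
x=\frac{\Exp(\one_{B-C}(\one_A-\beta))}{(1-\beta)\Prob(ABC)}
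=O(\varepsilon),
\]
has $\pi(w_0)=\beta$. Hence $w_1=(w_0+\one_{B\cup C})/2$ has
$\pi(w_1\one_B)=\beta$, and the number $\delta=\pi(w_1\one_C)$ lies
strictly between $\gamma$ and $\beta$. Note that
$\Exp(w_1\one_{\overline{C}})\le\varepsilon/2$ and that each of the two
cells of $\{A,B,C\}$ outside $B\cup C$ has probability at least
$\kappa-\varepsilon$. We can therefore add positive constants of size
$O(\varepsilon)$ to $w_1$ on these two cells so that the resulting
function $w$ has
\[
\Exp(w\one_{A-C})=\delta\varepsilon/\kappa,\qquad
\Exp(w\one_{\overline{A}-C})=(1-\delta)\varepsilon/\kappa .
\]
Now $\pi(w\one_B)=\beta$, $\;\pi(w\one_C)=\pi(w)=\delta$, and
$\Exp|w-\one_B|=O(\varepsilon)$. For small $\varepsilon$ we have
$0\le w\le2$; let $M$ be a sample of $w/3$ over $\{A,B,C\}$. Then
\[
\Prob(A|BM)=\Prob(A|B)=\beta,\qquad \Prob(A|MC)=\Prob(A|M)=\delta,
\]
which gives (\ref{cb3}) for both triples and also
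$\lambda(A,B)>\lambda(A,M)>\lambda(A,C)>1$. Both $\lambda(B,M)$ and
$\lambda(M,C)$ equal $(1+O(\varepsilon))/\Prob(B)$, whereas
$\lambda(A,B)\le(1-\kappa)/\Prob(B)$. So both triples satisfy
(\ref{lam}) when $\varepsilon$ is small. Finally, $B-A$, $B-M$, $M-A$,
and $M-C$ have positive probability. The claim is proved.

Next, let $B,C$ be any events linked with $A$ such that
$\lambda(A,B)>\lambda(A,C)$. With $U$ a noise over $\{A,B,C\}$, put
\[
B_s=(C\cap\{U<s\})\cup(B\cap\{U\ge s\})\qquad(0\le s\le1).
\]
The covariance of $A,B_s$ and the probabilities of their cells are
affine in $s$. So all $B_s$ are linked with $A$, and these probabilities
have a common positive lower bound. Moreover, $\Prob(A|B_s)$ is strictly
decreasing and $\Prob(B_r\triangle B_s)\le|r-s|$. Applying the claim
along a fine subdivision of $[0,1]$, we get a directed path from
$\{A,B\}$ to $\{A,C\}$.

Now consider the general case, and suppose first that all four cells of
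$\{A,C\}$ have positive probability. Choose $x,y$ with
\[
\lambda(A,B)>x>y>\lambda(C,D),\qquad x\Prob(A)<1,\qquad y\Prob(C)<1;
\]
this is possible since $\Prob(A|B)<1$ and $\Prob(C|D)<1$. By sampling a
function that is constant on each of the four cells and has values in
$(0,1)$, we can get an event $Z$ given which the cells have any
prescribed positive probabilities adding up to $1$. Arrange that
$\Prob(A|Z)=x\Prob(A)$ and $\Prob(C|Z)=y\Prob(C)$. Then $Z$ is linked
with $A$ and $C$, and the preceding paragraph leads us from $\{A,B\}$ to
$\{A,Z\}$, from there to $\{C,Z\}$, and from there to $\{C,D\}$.

To remove the assumption on $\{A,C\}$, note that
\begin{equation}\label{allvalues}
\parbox{0.8\textwidth}{for each $v$ in $(0,1)$, every atomless
$\sigma$-algebra contains a linked pair with $\lambda=1/v$.}
\end{equation}
(Take two conditionally independent halves of an event of probability
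$v$.) So we may pass through a linked pair that has an intermediate
value of $\lambda$ and is determined by a noise over $\{A,C\}$.

\step{Step 5: The map $\varphi$ preserves inclusion on $\F$, and there
is a strictly increasing $g:(0,1)\rightarrow(0,1)$ such that}
\begin{align}
&\Prob(A')\le g(\Prob(A)),\mbox{ with equality if $g$ is continuous at
$\Prob(A)$,}\label{g1}\\
&\lambda(A',B')=1/g(v)\mbox{ if $A,B$ are linked, $\lambda(A,B)=1/v$,}
\nonumber\\
&\hspace{3.6cm}\mbox{and $g$ is continuous at $v$.}\label{g2}
\end{align}

Define
\[
g(s)=\inf\{1/\lambda(A',B'):\ A,B\in\F\mbox{ are linked and }
1/\lambda(A,B)>s\}.
\]
This function is right-continuous. By Step~4 and (\ref{allvalues}), it
is strictly increasing, it has values in $(0,1)$, and
\begin{equation}\label{squeeze}
g(s-)\le1/\lambda(A',B')\le g(s)\quad
\mbox{for linked $A,B$ with $1/\lambda(A,B)=s$.}
\end{equation}
This gives (\ref{g2}).

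Any given $A$ belongs to an increasing family $(A_s)_{0<s<1}$ in $\F$
with $\Prob(A_s)=s$. By Step~3, the function $f(s)=\Prob(A_s')$ is
monotone. Let $f$ and $g$ both be continuous at $s$. For $u>s$, split
$A_u-A_s$ into two halves, and let $B$ and $C$ be the unions of $A_s$
with these halves. As $u$ decreases to $s$, we have
$1/\lambda(B,C)\rightarrow s$; in particular, $B,C$ are eventually
linked. Both $B'$ and $C'$ lie between $A_s'$ and $A_u'$, and so
$\Prob(B')$, $\Prob(C')$, $\Prob(B'C')$ all tend to $f(s)$. Hence
$1/\lambda(B',C')\rightarrow f(s)$, and (\ref{squeeze}) gives
$f(s)=g(s)$.

Thus $f=g$ outside a countable set. It follows that $f$ is increasing,
which means that $\varphi$ preserves inclusion, and that
$g(s-)\le f(s)\le g(s)$ for all $s$, which gives (\ref{g1}).

\step{Step 6: $\Prob(A')=\Prob(A)$ for all $A$ in $X$, and
$\Prob(A'B')=\Prob(AB)$ for all linked $A,B$ in $\F$.}

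Let $a<v$ be points of continuity of $g$ and put
\[
q=1-\frac{a}{v},\qquad r=1-\frac{g(a)}{g(v)}.
\]
Take an event $V$ of probability $v$ and events $B_1,B_2,\ldots$
contained in $V$, each of probability $a$, that are independent given
$V$. Put $C_n=B_1\cup\cdots\cup B_n$. Then $\Prob(C_n)=v-vq^n$, and
$C_n,B_{n+1}$ are linked with $\lambda(C_n,B_{n+1})=1/v$. Since
$C_{n+1}'\supseteq C_n'\cup B_{n+1}'$, properties (\ref{g1}) and
(\ref{g2}) give
\[
\Prob(C_{n+1}')\ge\Prob(C_n')+g(a)-\frac{\Prob(C_n')g(a)}{g(v)},
\]
that is, $g(v)-\Prob(C_{n+1}')\le r\,(g(v)-\Prob(C_n'))$. As
$g(v)-\Prob(C_1')=rg(v)\le r$, induction and (\ref{g1}) give
\begin{equation}\label{decay}
g(v)-g(v-vq^n)\le r^n\qquad(n=1,2,\ldots).
\end{equation}

We claim that $r\ge q$. Otherwise, keep $a$ fixed and regard $q,r$ as
functions of $v$. Continuity of $g$ at the given $v$ provides an
exponent $\alpha>1$ and a closed interval $I\subset(a,1)$ of positive
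length on which $r<q^\alpha$. For any points of continuity $u<v$ in $I$,
there is a positive integer $n$ with $q^{n+1}<1-u/v\le q^n$, and then
(\ref{decay}) gives
\[
g(v)-g(u)\le q^{n\alpha}\le\left(\frac{v-u}{v-a}\right)^{\alpha}.
\]
The denominator is bounded away from zero on $I$. Summing this estimate
over finer and finer subdivisions of $[u,v]$ by points of continuity, we
get $g(u)=g(v)$. This contradicts strict monotonicity of $g$ and proves
the claim.

So $g(a)\le g(v)a/v\le a/v$. Letting $v$ tend to $1$, we find that
$g(a)\le a$ at all points of continuity, and hence everywhere. By
(\ref{g1}), we have $\Prob(A')\le\Prob(A)$ on $\F$. Since $\F$ is an
arbitrary block, this inequality holds throughout $X$. The same argument
applied to $\varphi^{-1}$ turns it into equality. Now (\ref{g1}) shows
that $g$ is the identity, and (\ref{g2}) completes the step.

\step{Step 7: On $\F$, the map $\varphi$ preserves the Boolean
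operations.}

If $B,C$ are linked, then $(BC)'\subseteq B'C'$ and the two sides have
the same probability. So
\begin{equation}\label{meet}
(BC)'=B'C'\quad\mbox{for linked $B,C$.}
\end{equation}
Let $A,B$ be disjoint events of probability at most $1/5$, and let $R$
be the complement of $A\cup B$. Call a number $s$ in $(0,3/10]$ {\em
good\/} if $A'B'\subseteq D'$ for every $D\subseteq R$ of probability
$s$. If $D\subseteq R$ has probability $3/10$, then
\[
\cov(A\cup D,B\cup D)=\Prob(D)\Prob(R-D)-\Prob(A)\Prob(B)>0,
\]
and (\ref{meet}) gives $A'B'\subseteq(A\cup D)'(B\cup D)'=D'$. So $3/10$
is good. If $s$ is good, then so is $s/2$: every $D\subseteq R$ of
probability $s/2$ is the intersection of two events of probability $s$
contained in $R$, and these two are linked since $s/2>s^2$. Thus there
are arbitrarily small good numbers, and $A',B'$ are disjoint.

Given finitely many members of $\F$, refine their cells to a finite
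partition, within $\F$, into parts of probability at most $1/5$. The
images of the parts are disjoint and have the same probabilities as the
parts, and so they form a partition. The image of a union of parts
contains the union of their images, and the two are equal because they
have the same probability. Hence $\varphi$ preserves finite Boolean
operations on $\F$. Since it preserves probability, it also preserves
countable unions, and $\varphi(\F)$ is a block of $X'$.

\step{Step 8: $\cov(A',B')=\cov(A,B)$ for all $A,B$ in $X$.}

If $\cov(A,B)>0$, then the members $B_i$ of a triad of $B$ over $\{A\}$
are linked with $A$, and so each $B_i'$ is linked with $A'$. By Step~7,
identity (\ref{triad}) holds for the images, and so $\cov(A',B')>0$.
Applying this to $\varphi^{-1}$ and to the complement of $B$, we see
that $\cov(A,B)$ and $\cov(A',B')$ always have the same sign. By the
same two symmetries, it remains only to refute
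\[
0<\cov(A,B)<\cov(A',B').
\]
Assuming these inequalities, we shall construct a triple in $\CB(X)$
whose image violates (\ref{lam}).

Let $\F$ be a block containing $B$. Consider the measures
$D\mapsto\Prob(DK)$ with $K$ a cell of $\{A,B\}$, and
$D\mapsto\Prob(D'K)$ with $K$ a cell of $\{A',B'\}$. By Steps 6 and 7,
all of them are measures on $\F$ bounded by $\Prob$. Choose an
$\F$-measurable $U$ that is uniform under all of them, and let $\F_0$ be
the block generated by $B$ and $U$. Put
\[
Y=\one_B-\Prob(B),\qquad
\tau=\frac{\cov(A,B)}{\Prob(A)\Exp(Y^2)},\qquad
\tau'=\frac{\cov(A',B')}{\Prob(A)\Exp(Y^2)},
\]
so that $0<\tau<\tau'$. The choice of $U$ ensures that
$\Prob(A|\F_0)=\Prob(A)(1+\tau Y)$ and that the corresponding formula
holds for $A'$ and $\varphi(\F_0)$. Hence every nontrivial $D$ in $\F_0$
satisfies
\begin{equation}\label{regress}
\lambda(A,D)=1+\tau\Exp(Y|D),\qquad \lambda(A',D')=1+\tau'\Exp(Y|D).
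\end{equation}

Let $M=B\triangle\{U<1/3\}$. This event is linked with $A$ and with $B$.
For a positive $s$ to be chosen, put
\[
h=\one_{\overline{M}}\,(Y-\Exp(Y|\overline{M}))+s(\one_M-\Prob(M)).
\]
Then $\Exp(h)=0$ and $\Exp(Yh)=b+s\,\cov(Y,M)$, where
$b=\Prob(\overline{M})\,\mathrm{var}(Y|\overline{M})>0$. For a small
positive $\varepsilon$, let $C$ be a sample, taken in $\F_0$, of
$(1+\varepsilon h)/2$ over $\{B,M\}$. We have
\[
\Exp(Y|C)=\varepsilon(b+s\,\cov(Y,M))>0,\qquad
\lambda(M,C)=1+\varepsilon s(1-\Prob(M)),
\]
and so
\[
\lambda(M,C)=1+\psi(s)\Exp(Y|C),\qquad\mbox{where}\quad
\psi(s)=\frac{s(1-\Prob(M))}{b+s\,\cov(Y,M)}.
\]
The function $\psi$ takes all values strictly between $0$ and
$(1-\Prob(M))/\cov(Y,M)$. This upper limit exceeds $\tau$, because
(\ref{regress}) gives
\[
\tau\,\cov(Y,M)=\Prob(M|A)-\Prob(M)<1-\Prob(M).
\]
Choose $s$ with $\tau<\psi(s)<\tau'$, and then choose $\varepsilon$ so
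small that $|\varepsilon h|<1$ and $\Exp(Y|C)<\Exp(Y|M)$. By
(\ref{regress}), the triple $(A,M,C)$ satisfies (\ref{lam}). Since $h$
is constant on $M$, we have $\Exp(Y|MC)=\Exp(Y|M)$, and so
$\Prob(A|MC)=\Prob(A|M)$. Both $M-A$ and $M-C$ have positive
probability. Thus $(A,M,C)\in\CB(X)$. However,
\[
\lambda(M',C')=\lambda(M,C)<1+\tau'\Exp(Y|C)=\lambda(A',C'),
\]
and so $(A',M',C')\not\in\CB(X')$. This contradiction completes the
proof.

\bigskip

\noindent{\bf Proof of Corollary~\ref{cor1}.}
The algebra of all events is a block, and so Theorem~\ref{thm1} applies.
The converse is immediate from (\ref{cb1}) -- (\ref{cb4}).

\bigskip

\noindent{\bf Proof of Theorem~\ref{thm2}.}
We treat simultaneity, order, and the law in turn.

\step{Simultaneity.} Let $A,B,C$ be members of $X$ that partition the
space. We claim that they have the same time. If two of them belong to
$\F_s$, then so does the third. Otherwise, we may assume that
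$t(A)<t(B)<t(C)$. Put $s=t(B)$, $a=\Prob(A|\F_s)$, and
$c=\Prob(C|\F_s)$. We have $a+c=\one_{\overline{B}}$ and, by the Markov
property, $ac=\Prob(AC|\F_s)=0$. So $a$ takes only the values $0$ and
$1$, and $\Exp((\one_A-a)^2)=\Exp(a-a^2)=0$. Then $A\in\F_s$, contrary
to nondegeneracy.

It follows that nested nontrivial members of a block have the same time.
By (\ref{zigzag}), every block lies in a single $\F_t$. So the $\F_t$
are precisely the maximal blocks of $X$, and the same holds for the
second process. By Theorem~\ref{thm1}, applied to $\varphi$ and
$\varphi^{-1}$, there is a bijection $\theta:T\rightarrow T'$ such that
$\varphi(\F_t)=\F'_{\theta(t)}$.

\step{Order.} Let $H_t$ be the space of square-integrable
$\F_t$-measurable functions with mean zero, and let $H$ be the closed
span of all the $H_t$. The orthogonal projection $Q_t$ of $H$ onto $H_t$
is conditional expectation given $\F_t$. By Theorem~\ref{thm1}, the
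assignment
\[
\one_A-\Prob(A)\;\mapsto\;\one_{\varphi(A)}-\Prob(\varphi(A))
\]
preserves inner products. So it extends to a linear isometry $\Phi$ of
$H$ onto $H'$, which maps $H_t$ onto $H'_{\theta(t)}$ and therefore
satisfies $\Phi Q_t=Q'_{\theta(t)}\Phi$.

We claim that, for distinct times $r,s,t$,
\begin{equation}\label{ck}
\mbox{$s$ lies between $r$ and $t$}\quad\Leftrightarrow\quad
Q_tQ_sQ_r=Q_tQ_r.
\end{equation}
The forward implication follows from the Markov property. Suppose that
the identity holds and $s$ does not lie between $r$ and $t$. Taking
adjoints exchanges $r$ and $t$ in the identity, and so we may assume
that $t$ lies between $r$ and $s$. For $f$ in $H_r$, put $h=Q_tf$. The
Markov property gives $Q_sf=Q_sh$, and so $h=Q_tQ_sf=Q_tQ_sh$. This
forces $\|Q_sh\|=\|h\|$, that is, $h\in H_s$. Since $\F_s$ and $\F_t$
share no nontrivial event, $h=0$. Thus $H_r$ is orthogonal to $H_t$,
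which means that $\F_r$ and $\F_t$ are independent. This contradiction
proves (\ref{ck}).

By (\ref{ck}), the bijection $\theta$ preserves the betweenness of the
two total orders, and so it is increasing or decreasing.

\step{The law.} Extend $\Phi$ by $\Phi1=1$. Since $\varphi$ preserves
intersections in $\F_t$, we have
$\Phi(\one_Af)=\one_{\varphi(A)}\Phi f$ whenever $A\in\F_t$ and $f$ is
square-integrable and $\F_t$-measurable. After intersecting simultaneous
events, we may assume that $A_i\in\F_{t_i}$ with $t_1<\cdots<t_n$. By
the Markov property, $\Prob(A_1\cdots A_n)=\Exp(f_1)$, where
\[
f_n=\one_{A_n},\qquad f_i=\one_{A_i}\Exp(f_{i+1}|\F_{t_i})\quad(i<n).
\]
The functions $\Phi f_i$ satisfy the same recurrence for the events
$\varphi(A_i)$ and the times $\theta(t_i)$. These times are monotone and
the Markov property is invariant under reversal. So
$\Prob(\varphi(A_1)\cdots\varphi(A_n))=\Exp(\Phi f_1)=\Exp(f_1)$.

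\bigskip

\noindent{\bf Proof of Corollary~\ref{cor2}.}
The ``if'' part is clear. For the ``only if'' part, note that any two of
the variables have a positive joint density, and so instantaneous events
with different indices are never nested. By (\ref{zigzag}), the $\F_t$
are the maximal blocks, and we get $\theta$ and $\Phi$ as in the proof
of Theorem~\ref{thm2}.

If $\xi_s,\xi_t$ have correlation $\rho$, then the Hermite polynomials
$\mathrm{He}_n$ satisfy the classical identity
$Q_s\mathrm{He}_n(\xi_t)=\rho^n\mathrm{He}_n(\xi_s)$ (see Lancaster
(1957)). So $Q_tQ_sQ_t$ is diagonal in the Hermite basis of $H_t$, with
eigenvalues $\rho^2,\rho^4,\ldots$. When $\rho\ne0$, the eigenspace of
the largest eigenvalue is spanned by $\xi_t$. Consequently, if $\xi_t$
is correlated with some other member of its family, then
$\Phi\xi_t=\sigma_t\xi'_{\theta(t)}$ for a sign $\sigma_t$. If it is
correlated with none, then the same holds for $\xi'_{\theta(t)}$, and we
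put $\sigma_t=1$. The Gaussian families $(\xi_t)$ and
$(\sigma_t\xi'_{\theta(t)})$ now have the same covariances.

\bigskip

\noindent{\bf Proof of Theorem~\ref{thm3}.}
We follow the plan of Chv\'atal and Wu (2012), which is to prescribe the
intersections of two and three events close to independence. The new
point is that Brownian motion can meet every such prescription.

Let $\F_t$ be generated by $W_t$. For functions $g_1,\ldots,g_m$, write
$g_I=\prod_{i\in I}g_i$, with $g_\emptyset=1$. By a {\em target\/}, we
mean a family $c$ of real numbers $c_I$, indexed by the subsets $I$ of
$\{1,\ldots,m\}$ with $1\le|I|\le3$, such that $c_I=0$ when $|I|=1$. We
claim that, for every positive $\eta$,
\begin{equation}\label{target}
\parbox{0.8\textwidth}{every sufficiently small target has the form
$c_I=\Exp(g_I)$, where $g_i$ is $\F_{t_i}$-measurable and
$|g_i|\le\eta$.}
\end{equation}
By rescaling the $g_i$, it suffices to prove this for one value of
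$\eta$.

Let $h_k$ be the Hermite polynomial of degree $3^k$ evaluated at
$W_{t_k}/\sqrt{t_k}$, and let ${\cal I}_k$ consist of the subsets of
$\{1,\ldots,k-1\}$ with at most two elements. Each $W_{t_i}$ is a
positive multiple of $W_{t_k}$ plus a Gaussian remainder, and the
remainders are jointly independent of $W_{t_k}$. So, for $I$ in
${\cal I}_k$, the function $\Exp(h_I|\F_{t_k})$ is a polynomial in
$W_{t_k}$ of degree exactly $\sum_{i\in I}3^i$. These degrees are less
than $3^k$, and so $\Exp(h_Ih_k)=0$. They are also distinct, and so the
polynomials are linearly independent. Hence there are bounded
$\F_{t_k}$-measurable functions $b_{k,L}$, with $L\in{\cal I}_k$, such
that the matrix $(\Exp(h_Ib_{k,L}))_{I,L\in{\cal I}_k}$ is the identity.

Let $h_k^{N}$ denote $h_k$ truncated to $[-N,N]$. For $k=1,\ldots,m$ in
turn, we look for $g_k$ in the form
\[
g_k=h_k^{N}+\sum_{L\in{\cal I}_k}a_{k,L}b_{k,L}.
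\]
The requirements on $g_k$ form the linear system
\[
\sum_{L\in{\cal I}_k}a_{k,L}\Exp(g_Ib_{k,L})
=c_{I\cup\{k\}}-\Exp(g_Ih_k^{N})\qquad(I\in{\cal I}_k).
\]
Let $N\rightarrow\infty$ and $c\rightarrow0$, and assume inductively
that $g_i\rightarrow h_i$ in $L^3$ for all $i<k$. Then the matrix of the
system tends to the identity and its right-hand side tends to zero. So
the system is eventually solvable, its solution tends to zero, and
$g_k\rightarrow h_k$ in $L^3$. In particular, for one large $N$ and all
small $c$, all $m$ systems have solutions with $|a_{k,L}|\le1$. The
resulting $g_k$ are uniformly bounded, and (\ref{target}) follows.

Choose $\eta$ so that the functions $w_i=p_i(1+g_i)$ have values in
$[0,1]$. For $i=1,\ldots,m$ in turn, use (L) to replace $w_i$ by the
indicator of an event $A_i$ in $\F_{t_i}$, without changing the
expectation of its product with any set of at most two of the other
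current functions. For distinct $i,j,k$, we then have
\[
\Prob(A_i)=p_i,\qquad \lambda(A_i,A_j)=1+c_{ij},\qquad
\frac{\Prob(A_iA_jA_k)}{p_ip_jp_k}=1+c_{ij}+c_{jk}+c_{ik}+c_{ijk}.
\]
So $(A_i,A_j,A_k)$ satisfies (\ref{cb3}) if and only if
\begin{equation}\label{screen}
c_{ijk}=c_{ij}c_{jk}-c_{ik}.
\end{equation}
It always satisfies (\ref{cb4}), since instantaneous events of Brownian
motion at different times are never nested.

It remains to choose the target. As $G(\B)$ is acyclic, we can give the
pairs positive integer ranks $\rho_{ij}$ that decrease along its edges.
Put $c_{ij}=\delta\rho_{ij}$ with $\delta$ small and positive. If
$(i,j,k)\in\B$, define $c_{ijk}$ by (\ref{screen}); this is unambiguous
because $\B$ is a betweenness. If no ordering of $\{i,j,k\}$ belongs to
$\B$, choose $c_{ijk}$ in $(0,\delta)$ so that (\ref{screen}) fails for
every ordering. The target tends to zero with $\delta$, and so
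(\ref{target}) applies.

Every triple of $\B$ now satisfies (\ref{cb1}) -- (\ref{cb4}). A triple
with the same entries and a different middle violates (\ref{lam}). All
remaining triples with distinct entries violate (\ref{cb3}), and triples
with a repeated entry are never causal.

\bigskip\bigskip

\noindent{\bf\Large References}\\

\noindent
Chen, Z., Rubin, H. \& Vitale, R.A. (1997). Independence and
determination of probabilities. {\em Proceedings of the American
Mathematical Society, 125,\/} 3721 -- 3723. Addendum: {\em 129\/}
(2001), 2817.\\

\noindent
Chv\'atal, V., Mat\'u\v{s}, F. \& Zw\'ol\v{s}, Y. (2016). Patterns of
conjunctive forks. arXiv:1608.03949.\\

\noindent
Chv\'atal, V. \& Wu, B. (2012). On Reichenbach's causal betweenness.
{\em Erkenntnis, 76,\/} 41 -- 48. arXiv:0902.1763.\\

\noindent
Dvoretzky, A., Wald, A. \& Wolfowitz, J. (1951). Relations among certain
ranges of vector measures. {\em Pacific Journal of Mathematics, 1,\/}
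59 -- 74.\\

\noindent
Gallai, T. (1967). Transitiv orientierbare Graphen. {\em Acta
Mathematica Academiae Scientiarum Hungaricae, 18,\/} 25 -- 66.\\

\noindent
Lancaster, H.O. (1957). Some properties of the bivariate normal
distribution considered in the form of a contingency table. {\em
Biometrika, 44,\/} 289 -- 292.\\

\noindent
List, C. \& Pivato, M. (2021). Dynamic and stochastic systems as a
framework for metaphysics and the philosophy of science. {\em Synthese,
198,\/} 2551 -- 2612. arXiv:1508.04195.\\

\noindent
Malament, D.B. (1977). The class of continuous timelike curves
determines the topology of spacetime. {\em Journal of Mathematical
Physics, 18,\/} 1399 -- 1404.\\

\noindent
Reichenbach, H. (1956). {\em The Direction of Time.\/} (Berkeley and Los
Angeles: University of California Press.)\\

\noindent
Zeeman, E.C. (1964). Causality implies the Lorentz group. {\em Journal
of Mathematical Physics, 5,\/} 490 -- 493.

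\end{document}
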